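# Recovery threshold of k-means clustering for two high-dimensional Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract**

In [19], Lloyd formulated the least squares criterion that, under the name *k-means*, became the standard objective of clustering. We study its global optimum with two clusters, on $n$ samples from $\frac12N(\theta,I_d)+\frac12N(-\theta,I_d)$ with $n/d\to\alpha$. When $\theta$ is unknown and $\alpha\|\theta\|^4<1$, no method beats random guessing. Earlier guarantees for k-means require a signal that exceeds this limit by at least a constant factor. We remove the factor. For every $\alpha\in(0,\infty)$, every nearly optimal k-means partition is correlated with the true labels as soon as
$$\alpha\|\theta\|^4>1 .$$
Neither the centers nor the cluster sizes are constrained. The proof treats k-means as a Hopfield-type ground state problem and shows that on pure noise **(i)** unbalanced partitions are no better than balanced ones, and **(ii)** the ground state is marginally stable at zero overlap. The same argument shows that maximum likelihood attains the optimal threshold in $\mathbb Z_2$ synchronization, as predicted in [17].

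**Index Terms: k-means; Gaussian mixtures; Weak recovery; Parisi formula.**

## 1 Introduction

Two questions arise for any clustering criterion: how much signal its optimum needs in order to be informative, and how hard that optimum is to compute. We answer the first for k-means in the basic two-cluster model.

The difficulty is overfitting. When $n$ and $d$ are proportional, splitting pure noise into two clusters lowers the cost by an amount of order $n$, the same order as the effect of the signal. Just above the information-theoretic threshold, the true partition is far from optimal and every estimator is only slightly correlated with it. One must therefore compare the best slightly correlated partition with the best uncorrelated one. Both values are spin glass ground state energies with no known closed form, and their difference vanishes at the threshold.

### 1.1 Relevant prior work

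Four lines of work bear on the problem.

***(i) Guarantees for k-means.*** Consistency in fixed dimension is due to Pollard [29]. In high dimension, relaxed and exact k-means achieve partial recovery once the signal exceeds a sufficiently large constant multiple of the critical scale [16, 15]. A first moment analysis of exhaustive search [7] gives explicit constants, which do not reach the threshold. Sharp constants are known for *exact* recovery, where the signal diverges [24, 12].

***(ii) The optimal threshold.*** Principal component analysis becomes informative at $\alpha\|\theta\|^4=1$ [6, 28]. For two clusters this is also the information-theoretic threshold [18, 7, 21]. To our knowledge, whether k-means attains it was open for every $\alpha$.

***(iii) Parisi formulas.*** The functional we use was proposed for projection pursuit in [22]. Limiting free energies were recently identified for the Hopfield model [2, 8] and for perceptron models [25, 9]. A variational formula does not by itself locate a recovery threshold, which depends on the structure of the minimizer.

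***(iv) Structure of the minimizer.*** For the Sherrington–Kirkpatrick (SK) model, Toulouse [32] predicted that the ferromagnetic phase boundary does not move as the temperature falls to zero. In statistical terms, maximum likelihood should attain the optimal threshold in $\mathbb Z_2$ synchronization [17]. The support of the SK minimizer is studied in [3, 5], and full replica symmetry breaking is the subject of [20]. These works are the closest to our Section 4. Examining a gap in the support through the first order optimality conditions is an established strategy; see [3].

### 1.2 Our contributions

Theorem 1 shows that k-means attains the optimal threshold at every aspect ratio. The proof has three parts.

- Theorem 2 gives the variational bounds we need, which must allow unbalanced partitions and an external field. Its proof uses known methods [1, 10, 23, 27], together with a comparison between cluster sizes (Lemma 2).
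- Theorem 3 establishes marginal stability at zero overlap. It rests on a pointwise inequality (Lemma 4), which is the main new ingredient.
- A scaling argument makes the unknown ground state energy cancel, leaving the explicit threshold.

## 2 Mathematical setup

We observe $x_i=y_i\theta+z_i\in\mathbb R^d$ for $i\le n$. The labels $y_i$ are uniform signs, $z_i\sim N(0,I_d)$, and all are independent. In matrix form, $X=y\theta^T+Z$. We fix $\rho=\|\theta\|^2$ and let $n/d\to\alpha\in(0,\infty)$.

### 2.1 The k-means threshold

A partition is a nonconstant $\sigma\in\{\pm1\}^n$. Set
$$s=\frac1n\sum_i\sigma_i,\qquad v(\sigma)=\frac{\sigma-s\mathbf 1}{\sqrt{1-s^2}},\qquad B(\sigma)=\frac{\|X^Tv(\sigma)\|}{n}.$$
Then $v\perp\mathbf 1$ and $\|v\|^2=n$. Projecting the columns of $X$ onto the span of $\mathbf 1$ and $v$ gives
$$\min_{c_+,c_-}\sum_i\|x_i-c_{\sigma_i}\|^2=\sum_i\|x_i-\bar x\|^2-nB(\sigma)^2 .$$
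So k-means maximizes $B$. The unit vector $w(\sigma)=X^Tv/\|X^Tv\|$ points from one centroid to the other.

**Theorem 1.** *Let $e_\alpha$ be the constant defined in (3).*

*(a) If $\alpha\rho^2>1$, there is $c=c(\alpha,\rho)>0$ such that the following holds with probability tending to one. We have $\max B\ge e_\alpha+2c$, and every partition with $B(\sigma)\ge\max B-c$ satisfies*
$$|\langle\sigma,y\rangle|\ge cn,\qquad |\langle w(\sigma),\theta\rangle|\ge c .$$

*(b) If $\alpha\rho^2<1$, then $\max B\to e_\alpha$ in probability, and the optimal partition $\hat\sigma$ satisfies $\langle\hat\sigma,y\rangle/n\to0$ in probability.*

Part (a) is the main result. The impossibility of recovery in (b) is known, and we include a short proof.

### 2.2 Free energy correspondence

As in the analysis of Hopfield energies in [30], we separate the signal and write the remaining norm as the maximum of a bilinear Gaussian process. Let $G\in\mathbb R^{n\times d}$ have iid standard normal entries. Let $h_1,\dots,h_n$ be iid copies of a variable $h$ with finite variance, independent of $G$. For a set $\Sigma$ of at most $2^n$ vectors of norm $\sqrt n$, put
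$$H(\sigma,w)=\sigma^TGw+\sum_ih_i\sigma_i,\qquad M_n(\Sigma,h)=\frac1n\max_{\sigma\in\Sigma,\ \|w\|=1}H(\sigma,w).$$
The variance of $M_n$ is $O(1/n)$. With $dw$ the uniform probability measure on the unit sphere, the free energy is
$$F_n=\frac1{\beta n}\,\mathbb E\log\sum_{\sigma\in\Sigma}\int e^{\beta H(\sigma,w)}\,dw .$$
Restricting $w$ to a cap of radius $1/\beta$ around a maximizer shows that, for $\beta\ge2$,
$$|F_n-\mathbb EM_n|\le C\beta^{-1}\log\beta .\tag{1}$$

## 3 Connection to a Parisi functional

For a nondecreasing right-continuous $\gamma:[0,1)\to[0,\infty)$, let $\Psi=\Psi_\gamma$ solve
$$\Psi_t+\tfrac12\big(\Psi_{xx}+\gamma(t)(\Psi_x^2-1)\big)=0,\qquad\Psi(1,x)=|x| .$$
For integrable $\gamma$, the function $\Psi+\frac12\int_t^1\gamma$ is the usual zero temperature Parisi solution [4]. It is even, convex and 1-Lipschitz in $x$. Comparison gives $|x|\le\Psi(t,x)\le|x|+\sqrt{1-t}$, and hence
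$$\|\Psi_\gamma-\Psi_{\tilde\gamma}\|_\infty\le\sqrt{1-t_1}+\tfrac12\int_0^{t_1}|\gamma-\tilde\gamma|\qquad\text{for every }t_1<1.\tag{2}$$
This also defines $\Psi_\gamma$ for nonintegrable $\gamma$.

Let $\mathcal L$ be the set of concave nonincreasing functions $\lambda:[0,1)\to(0,\infty)$. With $\gamma=-\lambda'$, define
$$\mathcal P_h(\lambda)=\mathbb E\Psi_\gamma(0,h)+\frac{\lambda(0)}2+\frac1{2\alpha}\int_0^1\frac{dt}{\lambda(t)},\qquad e_\alpha=\inf_{\mathcal L}\mathcal P_0 .\tag{3}$$

**Theorem 2.** *Let $\mathcal V$ be the set of all vectors $v(\sigma)$. Then*
$$\limsup_n\mathbb EM_n(\mathcal V,0)\le e_\alpha,\qquad\liminf_n\mathbb EM_n(\{\pm1\}^n,h)\ge\inf_{\mathcal L}\mathcal P_h .$$

The proof occupies the rest of this section.

### 3.1 Standard tools

A *path* is a bounded, nondecreasing, right-continuous function $[0,1)\to[0,\infty)$. For a path $q$, let $\zeta_q$ be the distribution function of $q(U)$, with $U$ uniform. Gibbs averages are written $\langle\cdot\rangle$. The overlaps of two replicas are $R=\sigma\cdot\sigma'/n$ and $Q=w\cdot w'$.

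**(T1) Cascades** [26, Ch. 2], [23]. Let $q$ take the value $q_j$ on $[m_j,m_{j+1})$, where $0=m_0<\dots<m_{K+1}=1$. Let $(\omega_\tau)_{\tau\in\mathbb N^K}$ be the Ruelle cascade with these parameters. A *$q$-field* $z(\tau)$ has independent centered Gaussian coordinates with covariance $q_{\tau\wedge\tau'}$.

For a Lipschitz function $Y$ of such fields, $\mathbb E\log\sum_\tau\omega_\tau e^{Y(\tau)}$ is obtained by applying $m_j^{-1}\log\mathbb Ee^{m_j(\cdot)}$ to the level $j$ increments, for $j=K,\dots,1$, and then averaging. In particular, it is additive over independent terms. When such fields act on $\sigma$ and $w$:

- $\mathbb E\langle\mathbf 1\{\tau\wedge\tau'=j\}\rangle=m_{j+1}-m_j$;
- the conditional mean of $R$ given $\tau\wedge\tau'=j$ is nonnegative and nondecreasing in $j$;
- the log partition function is within $O(\sqrt n)$ of its mean in $L^1$.

**(T2) Synchronization** [26, 27]. Enumerate the kernels $C_j=(b_jR+b_j'Q)^{k_j}$, with rational $b_j,b'_j\ge0$, $b_j+b'_j\le1$ and integer $k_j\ge1$, in such a way that $k_j\le j$. Let $g_j$ be independent centered Gaussian processes with these covariances. The *perturbation* is
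$$s_n\sum_{j\le n}2^{-j}a_jg_j(\sigma,w),\qquad s_n=n^{2/5},\quad a_j\in[1,2].$$
Adding it to $\beta H$ changes $F_n$ by $o(1)$. Consider the condition
$$\mathbb E\big\langle|g_j-\mathbb E\langle g_j\rangle|\big\rangle=o(s_n)\quad\text{for every }j.\tag{4}$$
It holds on average over independent uniform $a_j$, and it implies the Ghirlanda–Guerra identities.

Under (4), every subsequential limit of the overlap array has off-diagonal entries $(r(U_{ll'}),q(U_{ll'}))$. Here $r,q$ are paths and $(U_{ll'})$ is the cascade overlap array with uniform marginal. Given $U_{12}=u$, the pair $(U_{13},U_{23})$ has an atom of mass $u/2$ at $(u,u)$. It has density $1/2$ on each of the segments $\{(t,t):t<u\}$, $\{(u,t):t>u\}$ and $\{(t,u):t>u\}$.

**(T3) Cavity functionals** [26, Thm. 1.3 and Ch. 3], [10]. Functionals such as those in (10) below, in which independent Gaussian fields have covariances given by the overlaps, are continuous in the law of the overlap array. For the limits in (T2), they equal the corresponding cascade values, with the excess diagonal variance averaged inside the logarithm.

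**(T4) The sphere** [31, 10]. For a $p$-field $z'$ in $\mathbb R^d$, put
$$T_d(p)=\frac1d\,\mathbb E\log\sum_\tau\omega_\tau\int e^{\sqrt d\,z'(\tau)\cdot w}dw-\frac{\bar p}2,\qquad\bar p=p(1-).$$
This is $\frac12$-Lipschitz in $L^1$, so it extends to all paths. It converges, uniformly over paths with a common bound, to
$$T(p)=\inf_{\mu_0>0}\frac12\Big[\mathsf M(\bar p)-1-\log\mathsf M(\bar p)-\bar p+\int_0^{\bar p}\frac{dr}{\mathsf M(r)}\Big],\qquad\mathsf M(r)=\mu_0+\int_0^r\zeta_p .\tag{5}$$

### 3.2 Handling the sphere

For a path $q$ with $\bar q=q(1-)<1$, set $\Lambda(t)=\int_t^1\zeta_q$ and
$$S(q)=\frac12\Big[\int_0^{\bar q}\frac{dt}{\Lambda(t)}+\log(1-\bar q)\Big]=\frac12\int_0^1\Big(\frac1{\Lambda(t)}-\frac1{1-t}\Big)dt\ \ge0 .$$
For a path $p$, a path $q\le1$ and a number $\mu_0>0$, put $J=\int_0^1pq$ and
$$\ell(u)=1-uq(u)-\int_u^1q,\qquad\mu(u)=\mu_0+up(u)-\int_0^up,$$
$$\mathcal E(u)=p(u)\ell(u)-q(u)\mu(u)+up(u)q(u)-\int_0^upq .$$
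Thus $\ell=\Lambda\circ q$ and $\mu=\mathsf M\circ p$.

**Lemma 1.** *(a) For step paths with $\bar q<1$, we have $T(p)+J/2\le S(q)$.*

*(b) If $\mathcal E\equiv0$ for $\mu_0=1-J+\int_0^1p$, then $\bar q<1$ and $T(p)+J/2=S(q)$.*

*Proof.* Extend $p,q$ by zero to $u<0$. We have $d\ell=-u\,dq$ and $d\mu=u\,dp$. Let a star denote the average of the left and right limits. The product rule gives
$$d\mathcal E=\ell^*dp-\mu^*dq,\qquad d(\ell\mu)=u\,d\mathcal E .\tag{6}$$
Direct substitution gives
$$\ell\mu-1-\mathcal E=\mu-1-\bar p+J\qquad\text{at }u=1-.\tag{7}$$

(a) Use a common partition $(m_j)$ and take $\mu_0=1/\ell(0)$ in (5). Let $x_j$ be the value of $\ell\mu$ on the $j$th interval, so that $x_0=1$. Evaluating the integrals and using (7),
$$2T(p)+J-2S(q)\le x_K-1-\log x_K-\mathcal E(1-)+\mathcal E(0)+\sum_{j=1}^K\frac{\log x_j-\log x_{j-1}}{m_j}.$$
By (6), $\mathcal E(1-)-\mathcal E(0)=\sum_j(x_j-x_{j-1})/m_j$. The right side therefore equals
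$$-\sum_{j=1}^K\Big(\frac1{m_j}-\frac1{m_{j+1}}\Big)(x_j-1-\log x_j)\le0 .$$

(b) For this $\mu_0$ the right side of (7) vanishes. By (6), $\ell\mu\equiv1$, and so $\bar q<1$. Also by (6), $dp=dq/(\ell(u-)\ell(u))$. Since $\Lambda$ is affine across each jump of $q$, this says that $p=Y\circ q$, where $Y(t)=\int_0^t\Lambda^{-2}$.

It follows that $\mathsf M(Y(t))=1/\Lambda(t)$, because both sides have the same initial value and the same derivative. The bracket in (5) is convex in $\mu_0$. At our $\mu_0$ its derivative is
$$1-\frac1{\mathsf M(\bar p)}-\int_0^{\bar p}\mathsf M^{-2}=1-(1-\bar q)-\bar q=0 .$$
So this $\mu_0$ attains the infimum. Substituting $r=Y(t)$ shows that the bracket equals $2S(q)-J$. ∎

### 3.3 Handling unbalanced partitions

Let $\gamma\ge0$ be a step function and $g=\int_0^1\gamma$. Write $\Phi[f]$ for the solution of $\Phi_t+\frac12(\Phi_{xx}+\gamma\Phi_x^2)=0$ with $\Phi(1,\cdot)=f$.

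**Lemma 2.** *For $b\ge0$ let $f_b(x)=\sqrt{1+b^2}\,|x|-bx$. Then*
$$\min_x\Phi[f_b](0,x)\le\Phi[f_0](0,0)=\Psi_\gamma(0,0)+g/2 .$$

*Proof.* Put $A=\sqrt{1+b^2}$ and $\Phi^A=\Phi[A|\cdot|]$. Substitution in the equation shows that $\Phi[f_b](0,x)=\Phi^A(0,x-bg)-bx+b^2g/2$. The minimum is therefore
$$V(b)=\min_x\{\Phi^A(0,x)-bx\}-b^2g/2 .$$
It is attained at a unique $x_b\ge0$.

Let $d\xi=\gamma\Phi^A_x\,dt+dW$ with $\xi_0=x_b$, where $W$ is a Brownian motion. The process $\Phi^A_x(t,\xi_t)$ is a martingale with mean $b$. Hence $A\,\mathbb E\operatorname{sgn}\xi_1=b$ and $\mathbb E\xi_1=x_b+bg$. Also $\partial_A\Phi^A(0,x_b)=\mathbb E|\xi_1|$. Thus
$$V'(b)=\frac bA\,\mathbb E|\xi_1|-x_b-bg=-\operatorname{Cov}(\operatorname{sgn}\xi_1,|\xi_1|).$$

By the Cole–Hopf transform, the transition density $\pi(x,z)$ from time 0 to time 1 is a composition of Gaussian kernels and multiplications by positive even functions. It is therefore totally positive of order two, and $\pi(x,-z)=\pi(-x,z)$. So $\pi(x_b,z)/\pi(x_b,-z)$ is nondecreasing in $z$. This makes $\mathbb E[\operatorname{sgn}\xi_1\mid|\xi_1|]$ nondecreasing in $|\xi_1|$, and the covariance is nonnegative. Hence $V(b)\le V(0)$. ∎

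### 3.4 The upper bound

***(i) Interpolation.*** We use Mourrat's contact point argument [23]. Take $h=0$, any sequence of sets $\Sigma$, and a step path $q$ with $\bar q<1$. Let $z$ be a $q$-field in $\mathbb R^n$. We claim that
$$\beta F_n\le I_n+\frac{S(q)}\alpha+o(1),\qquad I_n=\frac1n\mathbb E\log\sum_{\tau,\sigma}\omega_\tau e^{\beta z(\tau)\cdot\sigma}+\frac{\beta^2(1-\bar q)}2 .\tag{8}$$

Let $p$ be a step path on the same partition, and $z'$ a $p$-field in $\mathbb R^d$. Let $\varphi(t,p,a)$ be $1/n$ times the expected log partition function, with weights $\omega_\tau$, of
$$\beta\sqrt t\,\sigma^TGw+\beta\sqrt{1-t}\,z(\tau)\cdot\sigma+\sqrt d\,z'(\tau)\cdot w+\text{perturbation}.$$
Fix $\varepsilon>0$. Over $t\in[0,1]$, $p$ and $a$, maximize
$$\Delta=\varphi+\frac{(1-t)\beta^2(1-\bar q)}2-\frac d{2n}\Big(\bar p-\int pq\Big)-\varepsilon t-\sum_j2^{-j}(a_j-\tfrac32)^2 .$$

Gaussian concentration at each level of the recursion in (T1) gives $\varphi\le C(1+\sqrt{\bar p})+\frac d{2n}(\bar p-\int p)$. Hence $\Delta\le C(1+\sqrt{\bar p})-\frac d{2n}\int p(1-q)$. A maximizer therefore exists, with $\bar p$ bounded uniformly in $n$. Since $\partial_{a_j}\varphi=O(4^{-j}s_n^2/n)$, it has $a_j\to3/2$.

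Condition (4) holds at the maximizer. First, $\partial^2_{a_j}\varphi\le2$ there, so $\mathbb E\langle|g_j-\langle g_j\rangle|\rangle=O(\sqrt n/s_n)$. Second, at $a_j\pm\delta$ the function $\varphi$ exceeds its tangent by at most $\delta^2$. The random free energy is convex in $a_j$ and has fluctuations $O(n^{-1/2})$. Comparing difference quotients with $\delta=n^{-1/4}$ gives
$$\mathbb E|\langle g_j\rangle-\mathbb E\langle g_j\rangle|=O(n^{3/4}/s_n).$$
Both bounds are $o(s_n)$.

Write $i=\tau\wedge\tau'$. Adding a positive constant to $p$ on $[m_j,1)$ cannot increase $\Delta$. By Gaussian integration by parts, this means
$$\mathbb E\langle(Q-q_i)\mathbf 1\{i\ge j\}\rangle\ge0\qquad(0\le j\le K).$$
Let $r_j$ be the conditional mean of $R$ given $i=j$. By (T1) and summation by parts, $\mathbb E\langle r_i(Q-q_i)\rangle\ge0$.

By (T2), every limit law of $(R,Q)$ is carried by a nondecreasing curve. This remains true after conditioning on $i$, so the conditional covariance of $R$ and $Q$ is at least $-o(1)$. Therefore
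$$\partial_t\Delta=-\frac{\beta^2}2\mathbb E\langle R(Q-q_i)\rangle-\varepsilon\le-\varepsilon+o(1).$$

For large $n$ the maximizer thus has $t=0$. There the two layers decouple up to the perturbation, and
$$\Delta\le I_n+\frac dn\Big(T_d(p)+\frac12\int pq\Big)+o(1)\le I_n+\frac{S(q)}\alpha+o(1)$$
by Lemma 1(a). At $t=1$, $p=0$ and $a_j=3/2$, we have $\Delta=\beta F_n-\varepsilon+o(1)$. This proves (8).

***(ii) Zero temperature.*** By (2), it suffices to prove the upper bound with $\mathcal P_0(\lambda)$ in place of $e_\alpha$, for piecewise linear $\lambda$ with $c=\lambda(1-)>0$. Indeed, one can raise $\lambda(0)$ slightly and approximate $\gamma$ from below by step functions.

For large $\beta$, let $\gamma_\beta$ equal $\gamma$ on $[0,1-c/\beta)$ and $\beta$ afterwards. Choose $q$ with $\beta\zeta_q=\gamma_\beta$.

By concentration and a union bound over $s$, it suffices to treat $\Sigma=\{v(\sigma):s=s^{(n)}\}$ for an arbitrary sequence $s^{(n)}\ge0$. Every vector in $\Sigma$ has zero sum, so we may add any constant $x$ to all coordinates of $z$. Every vector has norm $\sqrt n$, so the last term of $I_n$ is the result of averaging an extra Gaussian field of variance $1-\bar q$ inside the logarithm.

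After these two changes, drop the constraint on $\sum_i\sigma_i$. The sum then factorizes over coordinates. With $b=s/\sqrt{1-s^2}$, the recursion in (T1) gives
$$I_n/\beta\le\Phi[f_b](0,x)+\beta^{-1}\log2,$$
where the equation has coefficient $\gamma_\beta$. By Lemma 2 and (8),
$$\limsup_nF_n\le\Psi_{\gamma_\beta}(0,0)+\frac12\int_0^1\gamma_\beta+\frac{S(q)}{\alpha\beta}+\frac{\log2}\beta .$$
The right side tends to $\mathcal P_0(\lambda)$ as $\beta\to\infty$. Together with (1), this proves the first half of Theorem 2.

### 3.5 The lower bound

***(i) Cavity step.*** We use the Aizenman–Sims–Starr scheme [1], in the form of [10, 27]. Fix $\beta$ and a large $d_0$. Put $n_0=\lfloor\alpha d_0\rfloor$ and $\alpha_0=n_0/d_0$. Changing a fraction $\delta$ of the rows and columns changes $\mathbb EM_n$ by $O(\sqrt\delta)$. We may therefore take $(n,d)=(Nn_0,Nd_0)$ and let $d_0\to\infty$ afterwards. Let $\mathcal Z_N$ be the perturbed partition function.

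A uniform unit vector in $\mathbb R^{d+d_0}$ can be written $(\sqrt{1-\vartheta}\,w,\sqrt\vartheta\,w')$, where $w,w'$ are uniform unit vectors and $\vartheta$ is an independent $\mathrm{Beta}(d_0/2,d/2)$ variable. The event $|(d+d_0)\vartheta-d_0|\le1$ has probability at least $c/\sqrt{d_0}$. On this event, the covariance of the Hamiltonian is within a constant $C(\alpha,\beta)$ of its value at $\vartheta=1/(N+1)$. By Jensen's inequality and Gaussian interpolation, we may fix $\vartheta=1/(N+1)$ in a lower bound on $\mathbb E\log\mathcal Z_{N+1}$, at a cost of $C\log d_0$.

Let $R',Q'$ be the overlaps of the new blocks. The bilinear part of system $N+1$ now has covariance
$$\beta^2(nR+n_0R')\frac{NQ+Q'}{N+1}=\beta^2(n-n_0)RQ+\beta^2n_0(R'Q+RQ')+O(1/N).\tag{9}$$
Replacing its perturbation by that of system $N$ costs $O(s_n^2/N)=o(1)$.

Let $\langle\cdot\rangle$ refer to system $N$ with its bilinear covariance reduced to $\beta^2(n-n_0)RQ$. Put $P=\alpha_0\beta^2R$. By (9), $\mathbb E\log\mathcal Z_{N+1}-\mathbb E\log\mathcal Z_N$ is at least
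$$\mathbb E\log\Big\langle\prod_{i\le n_0}2\cosh\big(\beta(z_i+h_{n+i})\big)\int e^{\sqrt{d_0}\,z'\cdot w'}dw'\Big\rangle-\mathbb E\log\langle e^{z''}\rangle-C\log d_0-o(1).\tag{10}$$
Here the $z_i$, the coordinates of $z'$, and $z''$ are independent Gaussian fields with covariances $Q$, $P$ and $d_0PQ$, respectively.

The expression (10) is bounded below uniformly in $N$ and $a$. By telescoping and Markov's inequality, we can therefore choose a subsequence of $N$, and parameters $a$, with two properties: (4) holds, and the increment is at most $n_0\beta\liminf F_n+o(1)$.

Along a further subsequence, (T2) gives limiting paths $p,q$ for $P,Q$. Put $\gamma=\beta\zeta_q$ and $\lambda=\beta\Lambda$. We evaluate (10) by (T3) and (T1), using $\log2\cosh\beta x\ge\beta|x|$. The result is
$$\liminf F_n\ge\mathbb E\Psi_\gamma(0,h)+\frac{\lambda(0)}2+\frac{T_{d_0}(p)+J/2}{\alpha_0\beta}-\frac{C\log d_0}{\beta n_0}.\tag{11}$$

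***(ii) Relating the two paths.*** Let $f$ be a smooth function of $(R_{12},Q_{12})$. Integrate by parts in $w^1$ along the tangent field $V=w^2-Q_{12}w^1$, whose divergence is $-(d-1)Q_{12}$. With $\mathcal H$ the full Hamiltonian,
$$\mathbb E\langle f\,V\cdot\nabla_w\mathcal H(\sigma^1,w^1)\rangle=d\,\mathbb E\langle fQ_{12}\rangle+O(1).$$
The covariance of $V\cdot\nabla_w\mathcal H(\sigma^1,w^1)$ with $\mathcal H(\sigma^l,w^l)$ is $dP_{1l}(Q_{2l}-Q_{12}Q_{1l})+o(d)$. Gaussian integration by parts thus gives
$$\mathbb E\big\langle f\,[P_{12}(1-Q_{12}^2)-2P_{13}(Q_{23}-Q_{12}Q_{13})-Q_{12}]\big\rangle\to0 .$$

In the limit, condition on $U_{12}=u$. By (T2),
$$2\mathbb E[P_{13}Q_{23}\mid u]=\int_0^upq+p(u)\int_u^1q+q(u)\int_u^1p+up(u)q(u),$$
$$2\mathbb E[P_{13}Q_{13}\mid u]=J+p(u)q(u).$$
So the conditional mean of the square bracket is $\mathcal E(u)$, with $\mu_0=1-J+\int p$. By (6), $\mathcal E$ is constant wherever both paths are constant. Since $f$ is arbitrary, $\mathcal E\equiv0$. Lemma 1(b) gives $T(p)+J/2=S(q)$.

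***(iii) Zero temperature.*** We have $\lambda(t)\le\beta(1-t)$, and $x\mapsto1/x-1/(x+\beta^{-1})$ is decreasing. Hence
$$\int_0^1\frac{dt}{\lambda+\beta^{-1}}\le\frac{2S(q)+\log(1+\beta^2)}\beta .$$
Since $\alpha_0\le\alpha$, the right side of (11) is at least
$$\mathcal P_h(\lambda+\beta^{-1})-C(\alpha)\beta^{-1}\log\beta-o(1)\qquad\text{as }d_0\to\infty .$$
Bound the first term below by $\inf\mathcal P_h$. Then let $d_0\to\infty$ and $\beta\to\infty$, in that order, and apply (1). This completes the proof of Theorem 2. ∎

## 4 Locating the threshold

For a given $\gamma$, define
$$d\xi_t=\gamma(t)\Psi_x(t,\xi_t)\,dt+dW_t,\quad\xi_0=0,\qquad\Gamma(t)=\mathbb E\Psi_x(t,\xi_t)^2,\qquad\chi=\Psi_{xx}(0,0).$$
We use three standard properties [11, 13].

- **(P1)** For $t\le t_0<t_1<1$, each $x$-derivative of $\Psi$ of positive order is continuous, and is bounded in terms of $t_0$, $t_1$ and $\gamma(t_1)$.
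- **(P2)** The derivative of $\Psi_\gamma(0,0)$ in an admissible bounded direction $\dot\gamma$ is $\frac12\int_0^1\dot\gamma(\Gamma-1)$.
- **(P3)** We have $\Gamma(0)=0$, $\Gamma(1-)=1$ and $\Gamma'=\mathbb E\Psi_{xx}^2$. On an interval where $\gamma=m$, Itô's formula gives $\Gamma''=\mathbb E[\Psi_{xxx}^2-2m\Psi_{xx}^3]$.

### 4.1 An inequality for the Parisi flow

The first lemma is a form of the GHS inequality; compare [14].

**Lemma 3.** *For $t<1$, the function $\Psi_x(t,\cdot)$ is concave on $[0,\infty)$.*

*Proof.* By approximation, take $\gamma$ to be a step function and the terminal condition to be $\beta^{-1}\log2\cosh\beta x$. Then $z=\Psi_{xxx}$ is bounded and solves
$$z_t+\tfrac12z_{xx}+\gamma\Psi_xz_x+3\gamma\Psi_{xx}z=0 .$$
It vanishes at $x=0$, and it is nonpositive for $x\ge0$ at $t=1$. The maximum principle on the half-line gives $z\le0$. ∎

**Lemma 4.** *Suppose that $\gamma=m\ge0$ on $[0,t_*)$. At every $t\in(0,t_*)$,*
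$$\Big(\frac t{\Gamma}\Big)'\le0\quad\Longrightarrow\quad\Big(\frac t\Gamma\Big)''<0 .$$

*Proof.* Fix $t$, and put $a=1/t$ and $b=\Gamma'/\Gamma$. The hypothesis says that $b\ge a$. Write $\phi=\Psi_x(t,\cdot)$ and $k=\phi'$. By (P3),
$$-\frac{\Gamma^2}t\Big(\frac t\Gamma\Big)''=\Gamma''-(4b-2a)\Gamma'+2b^2\Gamma=\mathbb E\,\mathcal J(\xi_t),$$
where
$$\mathcal J=k'^2-2mk^3-(4b-2a)k^2+2b^2\phi^2 .$$

By the Cole–Hopf transform, $\xi_t$ has density proportional to $\exp(m\Psi(t,x)-ax^2/2)$. Hence
$$\mathbb E\big[f'(\xi_t)-(a\xi_t-m\phi(\xi_t))f(\xi_t)\big]=0\tag{12}$$
whenever $f$ and $f'$ are continuous and of polynomial growth. We choose $f$ so that adding this expression to $\mathcal J$ gives a nonnegative function.

Put $\nu=\phi/x>0$ and $r=1-k/\nu$. Convexity of $\Psi$ and Lemma 3 give $0\le r\le1$. Both functions are smooth and even, $r=O(x^2)$ near zero, and
$$\nu'=-\frac{\nu r}x,\qquad r'=-\frac{k'}\nu-\frac{r(1-r)}x .$$
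Define the polynomials
$$A_1(r)=3r^2-\tfrac14r^3-\tfrac34r^4,\qquad A_2=A_1+6r^2-2r^3,$$
$$A_3=(1+2r)A_1+r(1-r)A_1'-\tfrac14A_1'^2,$$
and take
$$f=-\frac{\nu^2}xA_1(r)+(4b-2a)x\nu^2+2mx\nu^3 .$$
Its derivative is
$$f'=\frac{\nu^2}{x^2}\big[(1+2r)A_1+r(1-r)A_1'\big]+\frac{\nu A_1'k'}x+(4b-2a)\nu^2(1-2r)+2m\nu^3(1-3r).$$

Set $\kappa=b-a+m\nu\ge0$. Substituting $\phi=x\nu$ and $k=\nu(1-r)$, we obtain
$$\begin{aligned}\mathcal J+f'-(ax-m\phi)f={}&\Big(k'+\frac{\nu A_1'}{2x}\Big)^2+a\nu^2(A_1-2r^2)\\&+\nu^2\Big[\frac{A_3}{x^2}+2x^2\kappa^2-m\nu A_2-4(b-a)r^2\Big].\end{aligned}\tag{13}$$

The second term is nonnegative, because $A_1-2r^2=r^2(1-r)(1+\frac34r)$. In particular, $A_2\ge4r^2$. For the square bracket, expansion gives
$$8A_3=10r^3+\tfrac{343}8r^4+3r^5-18r^6,$$
$$8A_3-A_2^2=\frac{r^3}{16}\big(160-610r+696r^2-153r^3-54r^4-9r^5\big).$$
With $\delta=r-0.6$, the quintic in parentheses is exactly
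$$\delta^2\,(446.304-227.52r-64.8r^2-9r^3)+7.472\,\delta+3.81376 .$$
On $[0,1]$ this is at least $144\delta^2-8|\delta|+3>0$. Thus $8A_3\ge A_2^2$, and
$$\frac{A_3}{x^2}+2x^2\kappa^2\ge\kappa\sqrt{8A_3}\ge\kappa A_2\ge m\nu A_2+4(b-a)r^2 .$$

All three terms on the right of (13) are therefore nonnegative. Since $\phi$ is bounded and nonzero, it is not linear, so $0<r<1$ on some open set. There the second term is positive. By (12), $\mathbb E\mathcal J(\xi_t)>0$. ∎

### 4.2 Marginal stability

We first record a compactness property. Along a minimizing sequence for $\mathcal P_0$, the values $\lambda(0)$ are bounded, and $\gamma(t)\le\lambda(0)/(1-t)$. A subsequence therefore converges locally uniformly on $[0,1)$, with $\gamma$ converging almost everywhere. By (2) and Fatou's lemma, the limit is a minimizer in $\mathcal L$. By (2) and (P1), the functions $\Psi_{xx}(0,\cdot)$ converge uniformly along the subsequence.

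**Theorem 3.** *Every minimizer $\lambda$ of $\mathcal P_0$ satisfies*
$$\sqrt\alpha\,\lambda(0)\,\chi\ge1\qquad\text{and}\qquad e_\alpha\le\chi\,(1+\alpha^{-1/2}).$$

*Proof.* ***(i) Optimality conditions.*** Put
$$\Gamma_0(t)=\frac1\alpha\int_0^t\lambda^{-2},\qquad D=\Gamma-\Gamma_0,\qquad\mathcal D(t)=\int_0^tD .$$
Let $\dot\gamma$ be an admissible bounded direction that vanishes near 1, and keep $\lambda(1-)$ fixed. By (P2) and Fubini's theorem, the derivative of $\mathcal P_0$ in this direction is $\frac12\int\dot\gamma D$.

Regard $\gamma$ as the distribution function of a measure $d\gamma$ on $[0,1)$. Moving a little of its mass from a neighborhood of a support point to any other point is such a direction. It follows that every point of the support maximizes $\mathcal D$ over $[0,1)$.

***(ii) Excluding a gap.*** Suppose that the first inequality fails, so that
$$D'(0)=\chi^2-\frac1{\alpha\lambda(0)^2}<0 .$$
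Then $D$ and $\mathcal D$ are negative on some interval $(0,\delta)$. Since $\mathcal D(0)=0$, this interval contains no support point.

Let $t_*$ be the smallest positive support point, or $t_*=1$ if there is none. Then $\gamma$ equals a constant $m$ on $[0,t_*)$. We claim that
$$D(t_*)=0,\qquad\mathcal D(t_*)\ge0 .\tag{14}$$
If $t_*<1$, this holds because $t_*$ is an interior maximizer of $\mathcal D$. If $t_*=1$, then $\lambda(t)=c+m(1-t)$, and $c>0$ because $\int1/\lambda$ is finite. Varying $c$ gives $\Gamma_0(1)=1=\Gamma(1-)$, and increasing $m$ gives $\mathcal D(1)\ge0$.

Since $D$ is negative near zero, (14) implies that it is positive somewhere in $(0,t_*)$. On this interval,
$$\frac t{\Gamma_0(t)}=\alpha\lambda(0)\big(\lambda(0)-mt\big)$$
is affine and nonincreasing. The function $t/\Gamma-t/\Gamma_0$ is positive near zero, negative somewhere, and zero at $t_*$. It therefore has an interior minimum. At that point $(t/\Gamma)'\le0$ and $(t/\Gamma)''\ge0$, contradicting Lemma 4. This proves the first inequality.

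***(iii) Scaling.*** Define the functional (3) on a time interval of length $L$ instead of 1. Rescaling time by $L$, and $x,\Psi,\lambda$ by $\sqrt L$, shows that its infimum is $\sqrt L\,e_\alpha$.

Extend $\lambda$ to $[-\varepsilon,1)$ by the constant $\lambda(0)$. The extension is concave and nonincreasing, so
$$\sqrt{1+\varepsilon}\,e_\alpha\le e_\alpha+\mathbb E\Psi(0,W_\varepsilon)-\Psi(0,0)+\frac\varepsilon{2\alpha\lambda(0)} .$$
Letting $\varepsilon\downarrow0$ gives $e_\alpha\le\chi+1/(\alpha\lambda(0))$. By the first inequality, the last term is at most $\chi/\sqrt\alpha$. ∎

### 4.3 Proof of Theorem 1

***(i) An upper bound for each partition.*** By Theorem 2 and concentration, simultaneously for all partitions,
$$B(\sigma)=\frac{v^TZw+\langle v,y\rangle\langle w,\theta\rangle}n\le e_\alpha+\frac{\langle v,y\rangle\langle w,\theta\rangle}n+o_P(1),\tag{15}$$
where $v=v(\sigma)$ and $w=w(\sigma)$.

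We also have $|\langle v,y\rangle|\le\|v\|_1=n\sqrt{1-s^2}$. Since $\sigma=\sqrt{1-s^2}\,v+s\mathbf 1$, it follows that
$$\frac{|\langle\sigma,y\rangle|}n\ge\Big(\frac{\langle v,y\rangle}n\Big)^2-o_P(1).\tag{16}$$

***(ii) A lower bound for the optimum.*** The maximizer of $\|X^T\sigma\|$ over $\{\pm1\}^n$ is almost surely unique up to sign. The law of $X$ is invariant under sign changes of its rows, so this maximizer is uniformly distributed, up to sign. It therefore has $s=o_P(1)$. As $\|X\|_{\rm op}=O_P(\sqrt n)$,
$$\max B\ge\frac1n\max_{\sigma,\ \|w\|=1}\sigma^TXw-o_P(1).$$

Rotate $\theta$ onto the first coordinate axis, and restrict to $w=(\varepsilon,w')/\sqrt{1+\varepsilon^2}$ with $\|w'\|=1$. The entries of the first column of $X$ are iid copies of a variable $\eta$ with $\mathbb E\eta^2=1+\rho$. The other columns are standard Gaussian and independent of the first. Theorem 2 gives, for every $\varepsilon\ge0$,
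$$\max B\ge\frac{\inf\mathcal P_{\varepsilon\eta}}{\sqrt{1+\varepsilon^2}}-o_P(1).\tag{17}$$

***(iii) Above the threshold.*** Choose $\lambda_\varepsilon$ with $\mathcal P_{\varepsilon\eta}(\lambda_\varepsilon)\le\inf\mathcal P_{\varepsilon\eta}+\varepsilon^3$. Since $|\mathcal P_{\varepsilon\eta}-\mathcal P_0|\le\varepsilon\mathbb E|\eta|$, these functions form a minimizing sequence for $\mathcal P_0$ as $\varepsilon\downarrow0$. Pass to a subsequence that converges to a minimizer.

We have $\mathcal P_0(\lambda_\varepsilon)\ge e_\alpha$, and $\Psi_{xx}(0,\cdot)$ converges uniformly. Taylor's formula therefore gives
$$\inf\mathcal P_{\varepsilon\eta}\ge e_\alpha+\tfrac12\chi(1+\rho)\varepsilon^2-o(\varepsilon^2).$$
By Theorem 3,
$$\frac{\inf\mathcal P_{\varepsilon\eta}}{\sqrt{1+\varepsilon^2}}-e_\alpha\ \ge\ \frac{\varepsilon^2}2\big(\chi(1+\rho)-e_\alpha\big)-o(\varepsilon^2)\ \ge\ \frac{\chi\varepsilon^2}2\Big(\rho-\frac1{\sqrt\alpha}\Big)-o(\varepsilon^2).$$

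Since $\chi>0$, this is positive for some fixed $\varepsilon$ whenever $\alpha\rho^2>1$. By (17), $\max B$ then exceeds $e_\alpha$ by a positive constant.

Now $|\langle v,y\rangle|\le n$ and $|\langle w,\theta\rangle|\le\sqrt\rho$. So (15) bounds both $|\langle v,y\rangle|/n$ and $|\langle w,\theta\rangle|$ away from zero for every nearly optimal partition. Together with (16), this proves (a).

***(iv) Below the threshold.*** We use the second moment method, as in [7]. The optimal partition depends only on $XX^T$, so we may give $\theta$ a uniformly random direction. Let $\vartheta$ be the inner product of two independent uniform unit vectors in $\mathbb R^d$. Changing measure to pure noise and applying the Cauchy–Schwarz inequality,
$$\big(\mathbb E\,|\mathbb E[y_1y_2\mid X]|\big)^2\le\mathbb E\big[\sinh^2(\rho\vartheta)\cosh^{n-2}(\rho\vartheta)\big]\le C\,\mathbb E\big[\vartheta^2e^{n\rho^2\vartheta^2/2}\big].$$
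The density of $\vartheta$ is at most $C\sqrt d\,e^{-(d-3)\vartheta^2/2}$, so the right side is $O(1/d)$ when $\alpha\rho^2<1$. Hence
$$\frac{\mathbb E\langle\hat\sigma,y\rangle^2}{n^2}\le\frac1n+\mathbb E\,|\mathbb E[y_1y_2\mid X]|\to0 .$$
Then (15) and (16) give $\max B\le e_\alpha+o_P(1)$. The reverse bound is (17) with $\varepsilon=0$. This proves (b). ∎

### 4.4 Maximum likelihood synchronization

In $\mathbb Z_2$ synchronization one observes $Y=\frac\kappa nyy^T+\mathbf W$. Here $y\in\{\pm1\}^n$, and $\mathbf W$ is a GOE matrix with off-diagonal variance $1/n$. Recovery is impossible for $\kappa<1$; see [17].

**Corollary 1.** *For every $\kappa>1$ there is $c>0$ such that, with probability tending to one, every maximizer of $\sigma^TY\sigma$ over $\{\pm1\}^n$ satisfies $|\langle\sigma,y\rangle|\ge cn$.*

*Proof.* Take $y=\mathbf 1$ and write $s=\langle\sigma,y\rangle/n$. By [4], for each constant $h$,
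$$e(h):=\lim_n\max_\sigma\Big(\frac{\sigma^T\mathbf W\sigma}{2n}+hs\Big)=\inf_\gamma\Big\{\Psi_\gamma(0,h)+\frac12\int_0^1(1-t)\gamma(t)\,dt\Big\}.$$
By truncation and (2), admitting nonintegrable $\gamma$ does not change the infimum. Minimizing sequences satisfy $\gamma(t)\le C(1-t)^{-2}$, so the compactness argument of Section 4.2 applies.

Parts (i) and (ii) of the proof of Theorem 3 hold with $\Gamma_0(t)=t$. In the case $t_*=1$, the identity $D(1)=0$ is now automatic. We conclude that $\chi\ge1$ for every minimizer at $h=0$.

As in Section 4.3, $e(h)\ge e(0)+h^2/2-o(h^2)$. Since $\kappa s^2/2\ge hs-h^2/(2\kappa)$,
$$\max_\sigma\frac{\sigma^TY\sigma}{2n}\ge e(h)-\frac{h^2}{2\kappa}-o_P(1).$$
For a small fixed $h$, the right side exceeds $e(0)$ by a positive constant. The noise term is at most $e(0)+o_P(1)$ for every $\sigma$. So $s^2$ is bounded away from zero at every maximizer. ∎

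## 5 Conclusion

For two equally weighted isotropic Gaussians, the global k-means optimum becomes informative at the information-theoretic threshold $\alpha\|\theta\|^4=1$, for every aspect ratio. The optimal cost departs from its pure noise value at the same point. The threshold is explicit because the ground state energy on noise is at most $1+\alpha^{-1/2}$ times its response $\chi$ to a weak field.

Our results concern the optimum and its near-optimizers. They do not show that Lloyd's algorithm finds such a partition, and they do not give the rate at which accuracy grows above the threshold. Three or more clusters would need a new argument, since Lemma 4 relies on the scalar concavity in Lemma 3.
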